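# MuSH: Federated Hessian Learning in a Nearly Optimal Number of Rounds via Multilevel Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

In FLECS (Agafonov et al., 2022), each of $n$ workers computes $m$ Hessian-vector products per round, and a server uses them to learn the $d\times d$ Hessian. We determine, up to logarithmic factors, how many rounds it takes to learn the Hessian within a constant factor. For convex local losses, when no worker has more than twice the average leverage, the answer is
$$1+\frac{d}{m\,n^{2/3}}+\Big(\frac{d^2}{n\,m^2}\Big)^{1/3}.$$
Our method, MuSH, attains this bound with stateless workers and no similarity between local Hessians. Its dependence on the condition number is polylogarithmic. The matching lower bound holds for every randomized adaptive protocol based on exact Hessian-vector products, already at condition number at most $d^2$. Protocols that share one sketch among all workers, as FLECS does, need about $d/m$ rounds. We also obtain a threshold for optimization itself. For quadratics in the same class and $d\le n\le d^2$, the error can be halved in $\operatorname{polylog}d$ rounds if and only if $nm^2\ge d^2/\operatorname{polylog}d$.

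## 1 Introduction

We study the federated learning problem
$$\min_{w\in\mathbb R^d}\Big\{F(w):=\tfrac1n\textstyle\sum_{i=1}^nf_i(w)\Big\},\tag{1}$$
where the convex loss $f_i$ is known only to worker $i$. The workers are small devices, coordinated by a powerful server.

Second-order methods for (1) aim at rates that do not depend on conditioning. FedNL [2] obtains such rates by learning the Hessian, but each worker must hold a $d\times d$ matrix. FLECS [1] keeps these matrices on the server and asks each worker for only $m\ll d$ Hessian-vector products per round. Its conditioning-free theorem assumes that the Hessian approximations are already accurate. It does not say how long it takes to make them so.

That time is the price of conditioning-free convergence, and it is the subject of this paper. Reading every local Hessian takes $\lceil d/m\rceil$ rounds, however many workers there are. Yet the server needs only the average Hessian, which has $d^2$ entries, and it receives $nmd$ numbers per round. One might therefore hope for $d/(nm)$ rounds, a linear speedup in $n$.

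Extra workers cannot help if one worker holds all the curvature. To measure how curvature is spread, write $H_i=\nabla^2f_i(w)$ and $H=\frac1n\sum_iH_i$, and call $\frac1n\operatorname{tr}(H^{-1}H_i)$ the *leverage* of worker $i$. The leverages sum to $d$. If each is at most $\tau$, we show that the number of rounds is governed by
$$T_*:=1+\Big(\frac{d\tau}{m^2}\Big)^{1/3}+\frac{(d\tau^2)^{1/3}}{m}.\tag{2}$$

We call the workers *balanced* when $\tau=2d/n$. Balanced workers can be very different from one another; their Hessians may even have mutually orthogonal ranges. For example, suppose that each data point contributes a rank-one term with at most twice the average leverage. Then every split of the data into equal parts is balanced.

### 1.1 Contributions

All results count exact Hessian-vector products. The lower bounds hold for large $d$, on instances with condition number at most $d^2$. The symbols $\tilde O,\tilde\Omega$ hide powers of the logarithms of $n$, $d$ and the condition number.

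- **Faster Hessian learning.** Given $\tau$ and bounds on the spectrum of $H$, MuSH learns $H$ within any constant factor larger than one in $\tilde O(T_*)$ rounds (Theorem 1).
- **Conditioning-free convergence.** For strongly convex $F$ with Lipschitz Hessian and a starting point near the solution, every further round halves the distance to it in the Hessian norm. No initial Hessian approximation is needed (Theorem 2).
- **A matching lower bound.** For $2d/n\le\tau\le d$, every protocol needs $\tilde\Omega(T_*)$ rounds to learn $H$ within a constant factor (Theorem 3). Thus, with $m=1$ and $n\le d$ balanced workers, the optimal speedup is $n^{2/3}$ up to logarithms. A shared sketch gives at most a polylogarithmic speedup (Corollary 1).
- **A threshold for minimization.** With $n\ge d$ balanced workers, halving the error on a single quadratic needs $\tilde\Omega((d^2/(nm^2))^{1/10})$ rounds, whether or not the method learns the Hessian (Theorem 4).

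**Table 1.** Rounds to learn $H$ within a constant factor, for balanced workers and $m=1$.

| | $2\le n\le d$ | $n=d$ | $d\le n\le d^2$ |
|---|---|---|---|
| shared sketch, as in FLECS ($n$ even) | $\tilde\Omega(d)$ | $\tilde\Omega(d)$ | $\tilde\Omega(d)$ |
| MuSH | $\tilde O(d/n^{2/3})$ | $\tilde O(d^{1/3})$ | $\tilde O((d^2/n)^{1/3})$ |
| every protocol | $\tilde\Omega(d/n^{2/3})$ | $\tilde\Omega(d^{1/3})$ | $\tilde\Omega((d^2/n)^{1/3})$ |

**Organization.** Section 2 discusses earlier work, Section 3 describes the method, and Section 4 states the guarantees and lower bounds. Section 5 concludes. All proofs are in Appendix A.

## 2 Related Work

One family of distributed second-order methods assumes that local Hessians resemble the global one [4, 5]. A second family allows heterogeneous data and tracks each local Hessian separately. It includes FedNL [2], FLECS [1], and the recent globally convergent method [3], which starts by uploading exact local Hessians. MuSH estimates only the average, so errors cancel across workers.

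The closest result with a gain from many workers is that of Ghadiri et al. [6]. They use block leverage scores to solve distributed least squares with $\tilde O(nd+d^2)$ words of communication. Their workers hold a factor of the local Hessian, and local computation is free. Our workers can only multiply by the Hessian, and each has a fixed budget per round.

Several ingredients of MuSH are known. Its first step is the Nyström approximation [7], which also underlies the Direct update of FLECS. Deflating a matrix and estimating the remainder stochastically is the idea of Hutch++ [8]. Hallman and Troester [9] use multilevel Monte Carlo over Chebyshev degrees to estimate traces. Balancing block size against polynomial degree gives a cube root for low-rank approximation in [10]. Chains of improving preconditioners are standard in sparsification [11].

Lower bounds for adaptive matrix-vector algorithms have used Wigner and Wishart matrices [12, 13], or a reduction to block Krylov methods [14, 15, 16]. The former have fixed spectral shapes, while the latter needs dimension at least quadratic in the number $k$ of products. We need a prescribed spectrum with only about $k$ eigenvalues at its top scale, so we give a different argument. Its potential-theoretic step is a form of the classical Bernstein–Walsh inequality, also used in [17].

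For Theorem 4 we borrow the spiked instance of [12] and the reduction from eigenvectors to linear systems used in [13]. Tracking information from round to round follows [12] and, for general linear measurements, Kacham and Woodruff [18].

## 3 MuSH

MuSH stands for **Mu**ltilevel **S**ketching of **H**essians. It works in the following model.

**Definition 1.** A *protocol* with memory size $1\le m\le d$ runs for a fixed number $T$ of rounds. In each round the server sends a matrix $S^i\in\mathbb R^{d\times m}$ to each worker $i$ and receives $H_iS^i$. The matrices and the output may depend arbitrarily on earlier answers and on internal randomness.

For quadratics $f_i(w)=\frac12w^\top H_iw-b^\top w$ with known $b$, a gradient or function value at any point costs one product. On such problems FLECS is a protocol with memory size $m+1$ in which $S^i$ does not depend on $i$.

### 3.1 Initialization

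The server knows $\tau$ and constants with $\mu I\preceq H\preceq LI$. Put $\kappa=L/\mu$. Given an accuracy $\varepsilon\in(0,1]$, the server sets
$$B_0=LI,\qquad K_0=\lceil\log_4(2\kappa/\varepsilon)\rceil,\qquad p=\lceil C_0\,\varepsilon^{-2}\log^3(3nd\kappa/\varepsilon)\rceil,$$
where $C_0$ is a large absolute constant.

### 3.2 Worker Step

Worker $i$ receives $w_0$ and $S^i$ and returns $\nabla^2f_i(w_0)S^i$. It keeps nothing between rounds.

### 3.3 Hessian Approximation Update

Given the current approximation $B\succeq H$, define $A_i=\frac1nB^{-1/2}H_iB^{-1/2}$. A product with $A_i$ costs one product with $H_i$, and
$$A_i\succeq0,\qquad\textstyle\sum_iA_i\preceq I,\qquad\operatorname{tr}A_i\le\tau.\tag{3}$$

The update estimates $\sum_iA_i$. It first removes a Nyström approximation from each $A_i$, leaving a residual with spectrum in a short interval $[0,\rho]$. It then writes this residual as a sum of squares of polynomials, plus a small remainder.

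Let $\mathrm{Ch}_q$ be the Chebyshev polynomial of degree $q$, and put $\psi_l(x)=\frac12(1-\mathrm{Ch}_{2^l}(1-2x/\rho))$. Then $\psi_l(\rho\sin^2t)=\sin^2(2^lt)$. Hence $\psi_0(x)=x/\rho$ and $\psi_l=\psi_l^2+\psi_{l+1}/4$, so for every $Q\ge0$,
$$x=\sum_{l=0}^{Q-1}\rho4^{-l}\psi_l(x)^2+\rho4^{-Q}\psi_Q(x).\tag{4}$$
Each square is the covariance of a random vector that costs $2^l$ products. The expensive levels have small trace and need few samples.

**Algorithm 1 (Multilevel update).** Set $r=\lceil pmT_*\rceil$ and $\rho=16\tau/r$. Let $Q\ge0$ be the least integer with $\rho4^{-Q}\le m/d$. Each $g$ below is a fresh standard Gaussian vector. Steps 1–3 run for all $i$ in parallel.

1. Draw a standard Gaussian $S\in\mathbb R^{d\times r}$. Form $\tilde A_i=A_iS(S^\top A_iS)^\dagger S^\top A_i$. A product with $R_i:=A_i-\tilde A_i$ now costs one product with $A_i$.
2. For $0\le l<Q$, let $t_l=\min\{\tau,d\rho4^{-l}\}$. Let $\hat P_{il}$ be the average of $\lceil pt_l\rceil$ samples of $yy^\top$, where $y=\sqrt\rho\,2^{-l}\psi_l(R_i)g$.
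3. Put $E_i=\rho4^{-Q}\psi_Q(R_i)$. Let $\hat E_i$ be the average of $pm$ samples of $\frac12(E_igg^\top+gg^\top E_i)$.
4. Return $\hat A=\sum_i\big(\tilde A_i+\sum_l\hat P_{il}+\hat E_i\big)$.

### 3.4 Iterate Update

Once the Hessian is learned, each iteration needs one round of gradients.

**Algorithm 2 (MuSH).**

1. For $j=0,\dots,K_0-1$, run Algorithm 1 with $B=B_j$ and set $B_{j+1}=B_j^{1/2}(\hat A+\frac\varepsilon8I)B_j^{1/2}$. Report failure if this matrix is not positive definite.
2. Set $B=B_{K_0}$ and iterate $w_{j+1}=w_j-B^{-1}\nabla F(w_j)$.

**Complexity.** In each round a worker computes at most $m$ products and exchanges $O(md)$ real numbers. The server runs all the Chebyshev recurrences and stores all matrices. Its work is polynomial in $n$, $d$, $1/\varepsilon$ and $\log\kappa$.

## 4 MuSH: Convergence Theory and Optimality

Throughout, $c,C>0$ are absolute constants that may change from line to line.

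**Assumption 1.** Each $H_i$ is positive semidefinite, and $\mu I\preceq H\preceq LI$ with $\mu>0$.

**Assumption 2.** We have $\frac1n\operatorname{tr}(H^{-1}H_i)\le\tau$ for every $i$, where $d/n\le\tau\le d$.

We start with the guarantee for one update.

**Lemma 1.** *Suppose (3) holds, and put $\ell_0=\log(3ndp)$. Algorithm 1 takes $O(pT_*)$ rounds. With probability at least $1-ne^{-p/10}$ over Step 1,*
$$\mathbb E\Big[\big\|\hat A-\textstyle\sum_iA_i\big\|^2\ \Big|\ \text{Step 1}\Big]\le C\big(\ell_0/p+\ell_0^4/p^2\big).$$

**Theorem 1.** *Under Assumptions 1 and 2, Step 1 of Algorithm 2 takes $O(\varepsilon^{-2}T_*\log^4(3nd\kappa/\varepsilon))$ rounds. With probability at least $9/10$, its output satisfies $H\preceq B\preceq(1+\varepsilon)H$.*

For the local rate, let $w^*$ minimize $F$ and write $\|v\|_*^2=v^\top\nabla^2F(w^*)v$.

**Assumption 3.** We have $\nabla^2F\succeq\mu I$ everywhere, and $\nabla^2F$ is $L_2$-Lipschitz in operator norm.

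**Theorem 2.** *Let Assumptions 1 and 2 hold at $w_0$, let Assumption 3 hold, and suppose $L_2\|w_0-w^*\|_*\le\mu^{3/2}/10$. With probability at least $9/10$, Algorithm 2 with $\varepsilon=1/10$ gives*
$$\|w_j-w^*\|_*\le2^{-j}\|w_0-w^*\|_*\quad\text{for all }j\ge0.$$

For quadratics $L_2=0$, so any starting point is allowed.

We turn to lower bounds, and write $\ell=\log d$. In the hard instance, every worker holds the same unknown matrix plus a private mask $X\Lambda X^\top$. To see the common matrix, the server must find directions on which the mask nearly vanishes. The next lemma limits how well it can do so.

**Lemma 2.** *Let $d$ be sufficiently large, let $k=mT\le d$, and put $\Phi=\min\{k^2T,\sqrt{dk^3}\}$. There is a positive diagonal matrix $\Lambda$, of order $d_\Lambda\le d^4$ and with $\operatorname{tr}\Lambda\le1$, that has the following property.*

*Let $X\in\mathbb R^{d\times d_\Lambda}$ be standard Gaussian. Let $V=[V_1,\dots,V_T]$ have orthonormal columns, where $V_t\in\mathbb R^{d\times m}$ is a function of independent randomness and of $X\Lambda X^\top V_{t'}$ for $t'<t$. Then, with probability at least $1-d^{-10}$, the matrix $U=\Lambda X^\top V$ satisfies*
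$$\operatorname{tr}\big((U^\top U)^{-1}\big)\le C\ell^6\Phi.$$

Call an instance *admissible* if it satisfies Assumptions 1 and 2 with $\mu=1/d$ and $L=d$.

**Theorem 3.** *For every $K\ge1$ there are $c_K,d_K>0$ such that the following holds for $d\ge d_K$ and $2d/n\le\tau\le d$. Suppose that, on every admissible instance, a $T$-round protocol outputs $B$ with $H\preceq B\preceq KH$ with probability at least $2/3$. Then*
$$T\ge c_K\,T_*/\log^4d.$$

**Corollary 1.** *In Theorem 3, let $n$ be even and $\tau=2d/n$. If in each round all workers receive the same sketch, then $T\ge c_Kd/(m\log^4d)$.*

The last result applies to methods that need not form any Hessian approximation.

**Theorem 4.** *Let $d$ be sufficiently large, $n\ge d$ and $\tau=2d/n$. Let $f_i(w)=\frac12w^\top H_iw-b^\top w$, with $b$ known to the server. Suppose that, for every admissible instance and every $b$, a $T$-round protocol outputs $w$ with*
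$$F(w)-F(w^*)\le\tfrac12\big(F(0)-F(w^*)\big)$$
*with probability at least $2/3$. Then*
$$T\ge\frac{c}{\log^3d}\Big(\frac{d^2}{nm^2}\Big)^{1/10}.$$

In this setting, Theorems 1 and 2 give $\tilde O(1+(d^2/(nm^2))^{1/3})$ rounds. So for $d\le n\le d^2$, polylogarithmically many rounds suffice exactly when $nm^2\ge d^2/\operatorname{polylog}d$.

## 5 Conclusion

We have determined the round complexity of learning a federated Hessian from Hessian-vector products, up to logarithmic factors. For balanced workers with $m=1$, it falls from $d$ to $d^{1/3}$ at $n=d$, and it becomes polylogarithmic only near $n=d^2$.

Two questions remain open. For minimizing one quadratic we have located the threshold, but the exponent below it lies somewhere between $1/10$ and $1/3$. Also, MuSH exchanges exact real vectors, and we have not analyzed it under compression. The lower bounds do cover compressed products, since the server can apply the compressor itself. They do not cover workers with unlimited local computation or access to a factor of the Hessian.

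## A Proofs

### A.1 Standard Facts

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices with the Frobenius inner product.

**(F1)** [19] Let $\mathcal K$ be a closed set of unit vectors with Gaussian width $\omega=\mathbb E\sup_{x\in\mathcal K}\langle g,x\rangle\le\sqrt{r/2}$. For a standard Gaussian $S\in\mathbb R^{d\times r}$, the kernel of $S^\top$ meets $\mathcal K$ with probability at most $\exp(-(\sqrt{r/2}-\omega)^2/2)$.

**(F2)** [20] For independent centered $Z_j\in\mathbb S$,
$$\mathbb E\big\|\textstyle\sum_jZ_j\big\|^2\le C\log(3d)\big\|\sum_j\mathbb EZ_j^2\big\|+C\log^2(3d)\,\mathbb E\max_j\|Z_j\|^2.$$

**(F3)** [21] For a standard Gaussian $a\times b$ matrix with $a\ge b$, each of the bounds $\sigma_{\min}\ge\sqrt a-\sqrt b-t$ and $\sigma_{\max}\le\sqrt a+\sqrt b+t$ fails with probability at most $e^{-t^2/2}$. By Jensen's inequality, a convex combination $\chi$ of $\chi^2_\nu$ variables satisfies $\mathbb Ee^{\chi/4}\le2^{\nu/2}$. Hence $\mathbb P(\chi>2\nu)\le e^{-c\nu}$.

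**(F4)** Let $\xi\sim N(a,I)$ in a Euclidean space. Observe linear functionals of $\xi$, each chosen from earlier outcomes and an independent seed. Let $P$ be the orthogonal projection onto their span. If $a=0$, then given the seed and the outcomes, $\xi$ has law $N(P\xi,I-P)$. In general, the Kullback–Leibler divergence of the transcript from the transcript for $a=0$ is $\frac12\mathbb E\|Pa\|^2$. Both statements follow by orthonormalizing the functionals and conditioning on one at a time.

**(F5)** If $\Gamma$ is standard Gaussian in $\mathbb S$, then $W=\sqrt{2/d}\,\Gamma$ obeys the semicircle law on $[-2,2]$, and $\|W\|\to2$ in probability. For a unit vector $u$ independent of $W$, and uniformly in $\lambda\in[1+d^{-1/4},2]$,
$$|\lambda_{\max}(W+\lambda uu^\top)-\lambda-1/\lambda|\le d^{-2/5}$$
with probability $1-o(1)$ [22, Theorem 2.7].

**(F6)** [23] The uniform measure $\sigma$ on the unit sphere of $\mathbb R^d$ satisfies $\mathcal W_2(\nu,\sigma)^2\le2\,\mathrm{KL}(\nu\|\sigma)/(d-2)$. Here $\mathcal W_2$ is the Wasserstein distance for the geodesic metric.

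**(F7)** [24] Let $y=1+(q^2-1)\sin^2t$, with $q>1$ and $t$ uniform on $[0,\pi/2]$. Then $\mathbb E\log y=2\log\frac{q+1}2$, and $\mathbb E\log|y-\zeta|\ge\log\frac{q^2-1}4$ for every $\zeta\in\mathbb C$.

### A.2 Proof of Lemma 1

*Rounds.* The algorithm takes at most
$$\lceil r/m\rceil+\sum_{l<Q}2^l\lceil pt_l/m\rceil+p2^Q$$
rounds. We have $2^Q\le1+2\sqrt{\rho d/m}$. Summing two geometric series gives $\sum_l2^lt_l\le4\sqrt{\tau d\rho}$. Since $\rho\le16\tau/(mT_*)$, definition (2) shows that $\sqrt{\rho d/m}$ and $\sqrt{\tau d\rho}/m$ are both at most $4T_*$. The total is $O(pT_*)$.

*Deflation.* We have $R_i=A_i^{1/2}(I-\Pi)A_i^{1/2}$, where $\Pi$ projects onto the range of $A_i^{1/2}S$. Thus $0\preceq R_i\preceq A_i$.

If $\|R_i\|>\rho$, some unit vector $v$ satisfies $S^\top A_i^{1/2}v=0$ and $\|A_i^{1/2}v\|^2>\rho$. Then $\ker S^\top$ meets the set of unit vectors in $\{\rho^{-1/2}A_i^{1/2}v:\|v\|\le1\}$. This set has width at most $\sqrt{\tau/\rho}=\sqrt r/4$. By (F1), the probability is at most $e^{-r/10}\le e^{-p/10}$. From now on, fix an outcome of Step 1 with $\|R_i\|\le\rho$ for all $i$.

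*Variance.* Put $P_{il}=\rho4^{-l}\psi_l(R_i)^2$. By (4), $R_i=\sum_lP_{il}+E_i$, so $\hat A$ is unbiased. Since $0\le\psi_l\le1$ on $[0,\rho]$, all terms are positive semidefinite, $\operatorname{tr}P_{il}\le t_l$, and $\|E_i\|\le m/d$.

For $y\sim N(0,P)$ we have $\mathbb E(yy^\top)^2=(\operatorname{tr}P)P+2P^2\preceq3(\operatorname{tr}P)P$. So Step 2 contributes at most $\frac3p\sum_{i,l}P_{il}\preceq\frac3pI$ to the matrix variance.

For Step 3, use $(\frac{Z+Z^\top}2)^2\preceq\frac12(ZZ^\top+Z^\top Z)$ with $Z=E_igg^\top$. One sample has second moment at most $\frac12\big((d+4)E_i^2+\operatorname{tr}(E_i^2)I\big)$. Since $\sum_iE_i^2\preceq\frac mdI$, Step 3 contributes at most $\frac{d+2}{pd}I\preceq\frac3pI$.

*Largest term.* After centering and weighting, each sample has norm at most $(1+\chi)/p$, where $\chi$ is a convex combination of $\chi_1^2$ variables. Indeed, take $\chi=\|y\|^2/\operatorname{tr}P_{il}$ in Step 2 and $\chi=\|g\|^2/d$ in Step 3. There are $O(npd)$ samples, since $mT_*\le3d$. By (F3), the expected largest squared norm is at most $C\ell_0^2/p^2$. Now apply (F2). ∎

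### A.3 Proof of Theorem 1

Suppose $B_j\succeq H$. Then (3) holds. If $C_0$ is large, Lemma 1 and Markov's inequality give $\|\hat A-\sum_iA_i\|\le\varepsilon/8$ with probability at least $1-1/(10K_0)$. In that case
$$H\preceq B_{j+1}\preceq H+\tfrac\varepsilon4B_j.$$
Since $B_0\succeq H$, all stages succeed with probability at least $9/10$. Then
$$H\preceq B_{K_0}\preceq(1-\varepsilon/4)^{-1}H+4^{-K_0}LI\preceq(1+\varepsilon)H.$$
The number of rounds is $O(K_0pT_*)$. ∎

### A.4 Proof of Theorem 2

Let $H_*=\nabla^2F(w^*)$. If $\|w-w^*\|_*\le\|w_0-w^*\|_*$, then $L_2\|w-w^*\|\le\mu/10$, so $0.9H_*\preceq\nabla^2F(w)\preceq1.1H_*$. On the event of Theorem 1 we therefore have $0.9H_*\preceq B\preceq1.21H_*$.

Suppose $w_j$ lies in this ball, and let $\bar H$ be the average Hessian on the segment from $w^*$ to $w_j$. Then $w_{j+1}-w^*=B^{-1}(B-\bar H)(w_j-w^*)$, and $-0.2H_*\preceq B-\bar H\preceq0.31H_*$. Hence
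$$\|w_{j+1}-w^*\|_*\le\tfrac{0.31}{0.9}\|w_j-w^*\|_*\le\tfrac12\|w_j-w^*\|_*.$$
Induction finishes the proof. ∎

### A.5 Proof of Lemma 2

**Step 1: the spectrum.** The matrix $\Lambda$ has a *base block* of $4d$ entries equal to $1/(8d)$. It has one further block for each power of two $s\le k$. For this block set
$$q=2\min\{T,k/s\},\qquad J=\lceil100k^2\ell/s\rceil,\qquad\beta=\frac q{50J\ell^2},$$
$$x(t)=\frac1{1+(q^2-1)\sin^2t},\qquad x_j=x\Big(\frac{\pi j}{2J}\Big)\quad(1\le j\le J).$$
The block contains the entry $\beta x_j$ with multiplicity $\nu_j=\lceil x_j^{-1/2}\rceil$. Note that $q\ge2$ and $\beta\le1$.

Since $\sqrt{x_j}\le J/(qj)$, the block has trace at most $2\beta(J/q)(1+\log J)\le4/(25\ell)$. There are at most $2\ell$ such blocks, so $\operatorname{tr}\Lambda\le1$. Also $d_\Lambda\le d^4$ for large $d$.

Let $X_0$ consist of the base columns of $X$. By (F3), the event
$$\mathcal G=\{\sigma_{\min}(X_0^\top)\ge\sqrt d/2,\ \|X\|\le d^3\}$$
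has probability at least $1-2e^{-d/8}$. On $\mathcal G$ we have $U^\top U\succeq I/(256d)$ and $\|U\|\le d^3$.

In Steps 2–4, fix $s$ and let $\mathcal I$ be the index set of its block. Write $\lambda_a$ for the entries of $\Lambda$, and put $Z=X^\top V$. The subscripts $\mathcal I$ and $0$ select the rows of this block and of the base block.

**Step 2: the queries obey a triangular recursion.** Before round $t$, put $\hat V=[V_1,\dots,V_{t-1}]$ and $\hat U=\Lambda X^\top\hat V$. Condition on the independent randomness, $X^\top\hat V$ and $X\hat U$. These data determine $V_t$, and they arise from adaptive linear measurements of $X$. The unmeasured part of $X$ is $(I-\hat V\hat V^\top)X(I-\hat U\hat U^\dagger)$.

By (F4), for the columns $v$ of $V_t$, the vectors $X^\top v$ are conditionally independent with laws $N(\hat Ub,I-\hat U\hat U^\dagger)$. Here $b=\hat U^\dagger X^\top v$ is determined by the data on which we conditioned. On $\mathcal G$,
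$$\sigma_{\min}(\hat U_0)\ge1/d,\qquad\|\hat U\|\le d^3,\qquad\|b\|\le d^4.\tag{5}$$
Whether (5) holds is also determined by these data. For $t=1$ it is vacuous.

Assume (5). Round $b$ entrywise to a vector $b'$ with entries in $d^{-4}\mathbb Z$, and set
$$g=(X^\top v)_{\mathcal I}-\hat U_{\mathcal I}b'.$$
Its conditional law is $N(\delta,\Sigma)$, where $\|\delta\|\le1$ and $\Sigma=I-\hat U_{\mathcal I}(\hat U^\top\hat U)^{-1}\hat U_{\mathcal I}^\top$. At most $k$ eigenvalues of $\Sigma$ differ from $1$. They lie in $[d^{-8},1]$, because for every vector $h$,
$$\|\hat U_{\mathcal I}h\|^2\le\|\hat Uh\|^2-\|\hat U_0h\|^2\le(1-d^{-8})\|\hat Uh\|^2.$$
So, with $\varphi$ the standard Gaussian density, the conditional density $f$ of $g$ satisfies $f\le d^{4k}\varphi(\cdot-\delta)$. Consequently
$$\textstyle\int f^2/\varphi\le d^{9k}.\tag{6}$$
If (5) fails, set $b'=0$ and let $g$ be a fresh standard Gaussian vector. Then (6) holds in all cases.

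Collect the $k$ vectors $g$ as the columns of $G$. Collect the vectors $b'$, padded with zeros, as the columns of $N\in\mathbb R^{k\times k}$. Then $N$ lies in the set $\mathcal N$ of strictly block upper triangular matrices, with blocks of size $m$ and entries in $d^{-4}\mathbb Z\cap[-d^4,d^4]$. We have $|\mathcal N|\le d^{9k^2}$. On $\mathcal G$, the rows satisfy $G_a=Z_a-\lambda_aZ_aN$, that is,
$$Z_a=G_a(I-\lambda_aN)^{-1}\qquad(a\in\mathcal I).\tag{7}$$

Let $G'$ be a standard Gaussian matrix of the same shape as $G$. For every measurable set $\mathcal B$,
$$\mathbb P(G\in\mathcal B)^2\le d^{9k^2}\,\mathbb P(G'\in\mathcal B).\tag{8}$$
To see this, let $h_j$ be the square root of the probability of $\mathcal B$ when the first $j$ columns are fixed to those of $G$ and the rest are standard Gaussian. By (6) and the Cauchy–Schwarz inequality, $\mathbb Eh_j\le d^{9k/2}\,\mathbb Eh_{j-1}$. Iterating gives (8).

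**Step 3: a fixed recursion.** Fix $N\in\mathcal N$ and $Y\in\mathbb R^{k\times s}$ with $Y^\top Y=I$. Put $\vartheta=e^{-12}J\beta^2q^{-3}$. We claim that, with probability at least $1-e^{-sJ}$,
$$\sum_{a\in\mathcal I}\lambda_a^2\,\|G'_a(I-\lambda_aN)^{-1}Y\|^2\ge s\vartheta.\tag{9}$$

Let $\Psi(x)=(I-x\beta N)^{-1}Y$ and $D(x)=\det(\Psi(x)^\top\Psi(x))$. Then $D(0)=1$. The $T$-th power of $N$ vanishes, so the entries of $(I-x\beta N)^{-1}$ are polynomials of degree less than $T$. Since $\det(I-x\beta N)=1$, each $s\times s$ minor of the inverse equals, up to sign, a minor of $I-x\beta N$ of order $k-s$. By the Cauchy–Binet formula, $D$ is a polynomial with
$$\deg D\le2\min\{sT,k\}=sq.$$

Factor $D(x)=\prod_\zeta(1-\zeta x)$ over $\mathbb C$. For $t$ uniform on $[0,\pi/2]$, (F7) gives
$$\mathbb E\log|1-\zeta x(t)|\ge\log\tfrac{q-1}{q+1}\ge-3/q.$$
Hence $\mathbb E\log D(x(t))\ge-3s$.

Next we pass from this integral to the nodes $x_j$. For $x\in[0,1]$, the matrix $I-x\beta N$ has determinant $1$ and norm at most $d^6$. So the product of any $s$ singular values of its inverse lies in $[d^{-6k},d^{6k}]$, and $|\log D(x)|\le12k\ell$. The polynomial $D$ has at most $2k$ intervals of monotonicity. Thus $\log D(x(t))$ has total variation at most $48k^2\ell\le sJ$. Its Riemann sum differs from its mean by at most $s$, which gives
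$$\frac1J\sum_{j=1}^J\log D(x_j)\ge-4s.\tag{10}$$

For a row $a$ belonging to node $j$, write $\|G'_a\Psi(x_j)\|^2=\sum_{h=1}^s\pi_{jh}\gamma_{ah}^2$. Here the $\pi_{jh}$ are the eigenvalues of $\Psi(x_j)^\top\Psi(x_j)$, and all the $\gamma_{ah}$ are independent standard normals. Let $\eta_j$ be the average of $-\log\gamma_{ah}^2$ over the $\nu_js$ variables at node $j$. By Jensen's inequality, with $\gamma\sim N(0,1)$,
$$\mathbb Ee^{s\eta_j/4}=\big(\mathbb E|\gamma|^{-1/(2\nu_j)}\big)^{\nu_js}\le\big(\mathbb E|\gamma|^{-1/2}\big)^s\le2^s.$$
So $\sum_j\eta_j\le8J$, except with probability at most $2^{sJ}e^{-2sJ}\le e^{-sJ}$.

On this event, apply the arithmetic–geometric mean inequality within each node and then across nodes. Using $\nu_jx_j^2\ge q^{-3}$ and (10), the left side of (9) is at least
$$\beta^2\sum_j\nu_jx_j^2\,s\,D(x_j)^{1/s}e^{-\eta_j}\ge\beta^2q^{-3}sJe^{-4-8}=s\vartheta.$$
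This proves the claim.

**Step 4: a union bound.** The matrices $Y$ have a $d^{-10}$-net in operator norm of size at most $d^{11k^2}$. Let $\mathcal B$ be the set of matrices for which (9) fails for some $N\in\mathcal N$ and some $Y$ in the net. Since $sJ\ge100k^2\ell$, we have $\mathbb P(G'\in\mathcal B)\le d^{-80k^2}$. By (8), $\mathbb P(G\in\mathcal B)\le d^{-35}$.

Suppose $\mathcal G$ holds and $G\notin\mathcal B$. By (7), $\|UY\|_F^2\ge s\vartheta$ on the net. As $\|U\|\le d^3$ and $\vartheta\ge d^{-4}$, it follows that $\|UY\|_F^2\ge s\vartheta/4$ for every $Y$ with orthonormal columns. So the $s$-th smallest eigenvalue $\theta_s$ of $U^\top U$ is at least $\vartheta/4$.

**Step 5: summation.** We have $1/\vartheta\le CJq\ell^4$. Take a union bound over the blocks, and bound a general $\theta_s$ using the largest power of two not exceeding $s$. With probability at least $1-d^{-10}$,
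$$\frac1{\theta_s}\le C\ell^5\min\Big\{d,\ \frac{k^2T}s,\ \frac{k^3}{s^2}\Big\}\qquad(1\le s\le k).$$
Finally, $\sum_{s\le k}k^2T/s\le C\ell k^2T$ and $\sum_{s\ge1}\min\{d,k^3/s^2\}\le2\sqrt{dk^3}$. ∎

### A.6 Proof of Theorem 3

We first describe a family of instances that serves for both lower bounds. Let $k=mT\le d$, $n\le d^2$, $z\in\mathbb R$ and $0<\alpha\le1$. With $\Lambda$ from Lemma 2, set
$$H_i=A+\alpha X_i\Lambda X_i^\top,\qquad A=zI-\sqrt{2/d}\,\Gamma.\tag{11}$$
The $X_i$ are independent standard Gaussian matrices, and $\Gamma\in\mathbb S$ is random and independent of them. The protocol is extended arbitrarily to inadmissible inputs.

By (F3), with probability $1-o(1)$, every mask $X_i\Lambda X_i^\top$ has trace at most $2d$. If also $A\succeq2\alpha I$, then
$$\operatorname{tr}(H^{-1}H_i)\le\operatorname{tr}(A^{-1}H_i)\le2d\quad\text{for all }i.\tag{12}$$

Answers are linear in the queries. So we may assume that the queries to worker $i$ form a matrix $V_i\in\mathbb R^{d\times k}$ with orthonormal columns. Put $U_i=\Lambda X_i^\top V_i$, which has full column rank almost surely.

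We enlarge the transcript by splitting each round into two steps. The first reveals the new columns of $X_i^\top V_i$ for all $i$. The second reveals the new columns of
$$H_iV_i-zV_i=-\sqrt{2/d}\,\Gamma V_i+\alpha X_iU_i.$$
Each step measures linear functionals of $\xi=(\Gamma,X_1,\dots,X_n)$ whose coefficients are known from earlier steps. The transcript includes the protocol's seed.

Let $P$ project onto the span of all these functionals. Define
$$\mathcal L=\sum_E\|P(E,0)\|^2,$$
where $E$ runs over an orthonormal basis of $\mathbb S$. The sum does not depend on the basis. It is the effective number of measurements made on $\Gamma$.

**Lemma 3.** $\mathbb E\mathcal L\le C\alpha^{-2}\ell^6n\Phi$.

*Proof.* The subspace $\mathbb S_0=\{E\in\mathbb S:V_i^\top EV_i=0\text{ for all }i\}$ has codimension at most $nk^2$. For $E\in\mathbb S_0$, put $\Xi_i=\alpha^{-1}\sqrt{2/d}\,EV_iU_i^\dagger$. Then $\Xi_i^\top V_i=0$ and $\alpha\Xi_iU_i=\sqrt{2/d}\,EV_i$. So every measured functional vanishes on $(E,\Xi_1,\dots,\Xi_n)$, and
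$$\|P(E,0)\|^2=\|P(0,\Xi_1,\dots,\Xi_n)\|^2\le\frac2{d\alpha^2}\sum_i\|EV_iU_i^\dagger\|_F^2.$$
Choose the basis of $\mathbb S$ to extend a basis of $\mathbb S_0$. Each remaining basis element contributes at most $1$. Every orthonormal basis of $\mathbb S$ satisfies $\sum_EE^2=\frac{d+1}2I$. Therefore
$$\mathcal L\le nk^2+\frac2{\alpha^2}\sum_i\operatorname{tr}\big((U_i^\top U_i)^{-1}\big).$$
Apply Lemma 2 to each worker $i$, treating $\Gamma$, the other $X_j$ and the seed as independent randomness. Some application fails with probability at most $nd^{-10}$, and $\mathcal L\le d^2$ always. Since $k^2\le\Phi$, the lemma follows. ∎

We now prove the theorem. Clearly $T\ge1$, since no single $B$ works for both $H=I/d$ and $H=dI$. If $mT>d$, then $T>d/m\ge T_*/3$ and we are done.

Put $n'=\lceil2d/\tau\rceil\le n$. If $n'>d^2$, then $T_*\le4$ and we are done. An instance with $n'$ workers embeds in one with $n$ workers: multiply its matrices by $n/n'$ and add zero matrices. This changes neither $H$ nor the leverages. So we may assume $n=n'\le\min\{3d/\tau,d^2\}$ and $mT\le d$.

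Use (11) with $\Gamma$ standard Gaussian, $\eta=1/(4K)$, $z=2+2\eta$ and $\alpha=\eta/2$. Write $W=\sqrt{2/d}\,\Gamma$. By (F5), $A\succeq\eta I$ with probability $1-o(1)$. By (12) and the trace bound on the masks, the instance is admissible with probability $1-o(1)$.

By (F5), there is a deterministic $d'\ge c_Kd$ such that the top $d'$ eigenvalues of $W$ exceed $2-\eta$ with probability $1-o(1)$. Let $\Pi$ project onto the corresponding eigenvectors. It is independent of the masks. By (F3), with probability $1-o(1)$,
$$\operatorname{tr}(\Pi H)\le3\eta d'+2\alpha d'=d'/K.$$

Draw $\xi'$ from the conditional law of $\xi$ given the transcript, conditionally independently of $\xi$. Let $H'$ and $W'$ be its matrices. The same output $B$ is correct for both $H$ and $H'$ with probability at least $(2/3-o(1))^2$, by Jensen's inequality. In that case $H'\preceq B\preceq KH$. So, with probability at least $0.4$,
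$$2d'-\operatorname{tr}(\Pi W')\le\operatorname{tr}(\Pi H')\le d',$$
and hence $\operatorname{tr}(\Pi W')\ge d'$.

Let $\bar\Gamma$ be the conditional mean of $\Gamma$ given the transcript. By (F4), the conditional covariance of $\Gamma$ is at most the identity and has trace $\dim\mathbb S-\mathcal L$. Since $\mathbb E\|\Gamma\|_F^2=\dim\mathbb S$, we get $\mathbb E\|\bar\Gamma\|_F^2=\mathbb E\mathcal L$. Using $\|\Pi\|_F^2=d'$ and conditional independence,
$$0.4\,d'^2\le\mathbb E\big[(\operatorname{tr}\Pi W')^2\big]\le\frac{2d'}d(\mathbb E\mathcal L+1).$$

Thus $\mathbb E\mathcal L\ge c_Kd^2$, and Lemma 3 gives $\Phi\ge c_Kd\tau/\ell^6$. By the definition of $\Phi$,
$$m^2T^3\ge c_Kd\tau/\ell^6\qquad\text{and}\qquad m^3T^3\ge c_Kd\tau^2/\ell^{12}.$$
Together with $T\ge1$, this proves the theorem. ∎

### A.7 Proof of Corollary 1

Take an admissible two-worker instance with $\tau=d$, and give each of its matrices to $n/2$ workers. The average Hessian is unchanged, and every leverage is at most $2d/n$. Two workers can simulate any shared-sketch protocol on the new instance. Now apply Theorem 3 with two workers and $\tau=d$, for which $T_*\ge d/m$. ∎

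### A.8 Proof of Theorem 4

We have $T\ge1$, since for $b\ne0$ no single output works for both $H=I/d$ and $H=dI$. So we may assume $nm^2\le d^2$.

**Step 1: from minimization to an eigenvector.** To solve $Hw=y$, start from $w=0$ and repeatedly run the protocol with $b=y-Hw$. Use one more round to evaluate the proposed correction, and accept it if it lowers the objective. By a Chernoff bound and $\kappa\le d^2$, after $O(\ell)$ repetitions the relative Euclidean error is at most $d^{-5}$, with probability at least $1-d^{-2}$.

Use this solver for $j=\lceil10\ell\rceil$ steps of inverse iteration from a uniformly random unit vector $y_0$. Let $\lambda_0=\lambda_{\min}(H)$. With probability $1-o(1)$, the following hold:

- The component of $y_0$ along a bottom eigenvector of $H$ has size at least $1/d$.
- The final iterate, multiplied by $\lambda_0^j$, is within $(1+d^{-5})^j-1\le d^{-4}$ of $(\lambda_0H^{-1})^jy_0$.

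The component of $(\lambda_0H^{-1})^jy_0$ on eigenvalues above $1.5\lambda_0$ has norm at most $(2/3)^j\le d^{-4}$. So the normalized final iterate $x$ has a component of norm at most $4d^{-3}$ there. Therefore, on every admissible instance, $T'\le C\ell^2T$ rounds produce a unit vector with
$$x^\top Hx\le2\lambda_{\min}(H)\tag{13}$$
with probability $1-o(1)$.

Put $h=2T'+1$. If $h>d^{1/10}$, we are done because $n\ge d$. So assume $h\le d^{1/10}$. As $m\le\sqrt d$, this gives $mT'\le d$.

**Step 2: a planted direction.** Set
$$\gamma=1/h,\qquad\lambda=1+\gamma,\qquad\Delta=\lambda+1/\lambda-2\in[\gamma^2/2,\gamma^2].$$
Use (11) for $T'$ rounds, with
$$z=2+1.1\Delta,\qquad\alpha=\Delta/200,\qquad\Gamma=\Gamma_0+\lambda\sqrt{d/2}\,uu^\top.$$
Here $\Gamma_0$ is standard Gaussian and $u$ is an independent uniform unit vector. Write $W=\sqrt{2/d}\,\Gamma_0$. By (F5), with probability $1-o(1)$,
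$$\tfrac\Delta{20}\le\lambda_{\min}(A)\le\tfrac{3\Delta}{20},\qquad\lambda_{\max}\big(W+(1+\tfrac\gamma{10})uu^\top\big)\le2+\tfrac\Delta{20}.\tag{14}$$

The average mask is a combination, with total weight at most $1$, of $d_\Lambda$ sample covariance matrices, each formed from $n\ge d$ standard Gaussian vectors. By (F3), its norm is at most $9$ with probability $1-o(1)$. Together with (12) and (14), this shows that, with probability $1-o(1)$, the instance is admissible and $\lambda_{\min}(H)\le\Delta/5$.

Then (13) and $A\preceq H$ give $x^\top(W+\lambda uu^\top)x\ge2+0.7\Delta$. Comparing with (14) yields $0.9\gamma\langle u,x\rangle^2\ge0.65\Delta$. Hence, for large $d$,
$$\mathbb E\langle u,x\rangle^2\ge\frac1{4h}.\tag{15}$$

**Step 3: information grows slowly.** The enlarged transcript has $2T'$ steps. Add a last step that reveals $\Gamma x$. Let $P_j$ be the projection after $j\le h$ steps, and define $e_j\ge0$ by
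$$e_j^2=\mathbb E\|P_j(uu^\top,0)\|^2,\qquad e_0=0.$$
The range of $P_h$ contains $(\frac12(xu^\top+ux^\top),0)$, which has norm at most $1$. So $e_h^2\ge\mathbb E\langle u,x\rangle^2$.

Let $e_*^2=\mathbb E\|P_h(\tilde u\tilde u^\top,0)\|^2$, where $\tilde u$ is a uniform unit vector independent of everything else. For $E\in\mathbb S$,
$$\mathbb E(\tilde u^\top E\tilde u)^2=\frac{2\|E\|_F^2+(\operatorname{tr}E)^2}{d(d+2)}.$$
Sum this over the $\mathbb S$-components of an orthonormal basis of the range of $P_h$. The squared norms add up to at most $\mathcal L+d$, since the last step adds at most $d$ dimensions. The squared traces add up to $\|P_h(I,0)\|^2\le d$. Thus
$$e_*^2\le(2\,\mathbb E\mathcal L+3d)/d^2.\tag{16}$$

Let $\nu_j$ be the conditional law of $u$ after $j$ steps. Then $\mathbb E\,\mathrm{KL}(\nu_j\|\sigma)$ is the mutual information between $u$ and these steps. It is at most the average divergence of their law given $u$ from their law without the spike. By (F4),
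$$\mathbb E\,\mathrm{KL}(\nu_j\|\sigma)\le\lambda^2d\,e_j^2/4.$$

The projection $P_{j+1}$ is determined by the first $j$ steps. The map $v\mapsto\|P_{j+1}(vv^\top,0)\|$ is $\sqrt2$-Lipschitz on the sphere. Couple $\nu_j$ with $\sigma$ using (F6), and apply Minkowski's inequality:
$$e_{j+1}\le e_*+\sqrt2\Big(\frac{2\,\mathbb E\,\mathrm{KL}(\nu_j\|\sigma)}{d-2}\Big)^{1/2}\le e_*+\lambda\sqrt{\tfrac d{d-2}}\;e_j.$$
For large $d$ we have $\big(\lambda\sqrt{d/(d-2)}\big)^h\le3$, so $e_h\le3he_*$.

**Step 4: conclusion.** Combining this with (15) and (16) gives $2\,\mathbb E\mathcal L+3d\ge d^2/(36h^3)$. Since $h\le d^{1/10}$, we obtain $\mathbb E\mathcal L\ge cd^2/h^3$.

On the other hand, $\alpha^{-2}\le Ch^4$ and $\Phi\le m^2h^3$, so Lemma 3 gives $\mathbb E\mathcal L\le C\ell^6nm^2h^7$. Therefore
$$h^{10}\ge\frac{c\,d^2}{nm^2\ell^6}.$$
Since $h\le C\ell^2T$, the theorem follows. ∎
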